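# Sharp generalization exponents for estimating the conditional effect of dosage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the counterfactual error of a dose-response model must be when its factual error is small and its representation is nearly independent of the dose. Bellot, Dhir and Prando (2022) bound the gap linearly in a kernel or Wasserstein measure of dependence. We find the best possible power of both measures, in every dimension, for Gaussian marginals and residuals in a Gaussian reproducing kernel Hilbert space. The powers are explicit functions of the bandwidths and can exceed one. For the kernel measure, the power can be strictly smaller with a continuous dose than with any fixed finite set of treatments. The examples that prove optimality apply to all learning algorithms. They identify the polynomial level of dependence at which observational data cease to give the rate of a randomized trial.

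## 1 Introduction

Choosing a dose for a patient requires predictions at doses that similar patients seldom received. A model fitted to health records is trained under the joint law of covariates and dose. It is judged under the product of their marginals, which is the law a randomized trial would produce. Representation learning tries to bring these two laws together by penalizing dependence between the dose and a representation of the covariates.

Bellot, Dhir and Prando [2], extending [15], support this strategy with the inequality

$$\epsilon_{CF}\le \epsilon_F+B_\phi\cdot \mathrm{IPM}.\tag{1}$$

The integral probability metric (IPM) compares the two laws, and $B_\phi$ is the norm of the loss in the corresponding function class. Their algorithms use either the Wasserstein distance or the Hilbert–Schmidt independence criterion (HSIC).

The first power of the IPM in (1) need not be the right one, and the power matters in practice. Under its standard definition [6], HSIC is the *square* of the kernel IPM, so (1) does not justify the objective "factual error plus a multiple of HSIC". Moreover, $B_\phi$ can be infinite even when the model and HSIC use the same Gaussian kernel. Finally, (1) has the same form for binary and continuous treatments, so it cannot reveal a price for continuity.

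This paper determines the optimal power in a Gaussian model. Its contributions are the following.

1. *Matching bounds.* We prove upper and lower bounds with the same explicit exponent, for both regularizers of [2]. No IPM with bounded or Lipschitz test functions has a larger exponent than the Wasserstein distance.
2. *Limits on algorithms.* We find the bandwidth threshold at which the HSIC objective becomes a valid bound. We also find the level of dependence beyond which every learner loses a power of the sample size.
3. *A price for dosage.* When the HSIC kernel is too wide for (1) to cover all residuals, dosage has a strictly smaller exponent than finitely many treatments.

## 2 Preliminaries

Let $X$ be the covariates, $T$ the treatment and $Y(t)$ the potential outcomes. As in [2], we assume unconfoundedness and consistency, and we consider predictors $h(\phi(x),t)$ with $\phi$ one-to-one. Both the predictor and the true response $m=\mathbb E[Y(t)\mid x]$ are then functions of $z=(\phi(x),t)$. Their difference $g=h-m$ is the *residual*.

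Write $P$ for the law of $(\phi(X),T)$ and $Q$ for the product of its marginals. Let $k_a(z,z')=\exp(-|z-z'|^2/2a^2)$, with reproducing kernel Hilbert space (RKHS) $\mathcal H_a$ and norm $\|\cdot\|_a$.

**Assumption 1** (Normalization). *$\phi(X)\sim N(0,I_d)$ with $d\ge1$. In the dosage setting, $T\sim N(0,1)$. In the finite setting, $T$ takes $K\ge2$ values with fixed probabilities $p_t>0$.*

Some normalization is needed, since shrinking $\phi$ lowers either penalty without changing the predictor. Quantile transformations bring any covariate law with a positive density, and any continuous dose, to this form. The substantive restriction is smoothness in these coordinates.

**Assumption 2** (Smooth residual). *$g\in\mathcal H_a$ for a given $a>0$.*

A *design* is any $P$ with the marginals of Assumption 1. It has *overlap* if it has a positive density with respect to $Q$. Our upper bounds hold for all designs, and all our examples have overlap.

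For a bandwidth $b>0$ and a signed measure $\nu$, put $\mathrm{MMD}(\nu)^2=\iint k_b\,d\nu\,d\nu$. The kernel IPM of [2] is

$$\mathrm{IPM}_b(P)=\mathrm{MMD}(P-Q)=\sqrt{\mathrm{HSIC}(P)}.$$

In the finite setting, every Gaussian kernel acts on the representation and is multiplied by $\mathbf 1\{t=t'\}$.

### 2.1 Related work

Bounds linear in an IPM were given for binary treatments in [15, 7] and for dosage in [2]. HSIC penalties for structured or numerous treatments appear in [10, 9], and the latter states a schematic bound linear in the penalty. Other guarantees use the $\chi^2$ divergence [4], mutual information [16], or conditions on the likelihood ratio [11]. A small HSIC or Wasserstein distance controls none of these.

The closest results concern squared loss in an RKHS. Building on the discrepancy bounds of [3], Viering, Krijthe and Loog [18] show that bandwidth $b=a/\sqrt2$ gives a linear MMD bound. They note that an approximation term can remain when $b=a$. Lemma 2 below uses their squared-kernel argument. Yu and Szepesvári [19] give upper bounds for kernel mean matching through approximation by RKHS functions. We know of no earlier determination of the exponents below.

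Our tools are classical: Mehler's expansion of the Gaussian kernel [13, §4.3], coherent states [5], and the Logvinenko–Sereda theorem [8], which was adapted to Hermite expansions in [1]. Lemma 1 is an operator form of the restricted-range principle for weighted polynomials [12].

## 3 Optimal exponents for counterfactual dosage prediction

This section states the results. Proofs are in the Appendix.

### 3.1 Definitions and matching bounds on counterfactual error

**Definition 1** (Excess errors). *The factual and counterfactual excess errors are $e_F=\int g^2dP$ and $e_{CF}=\int g^2dQ$.*

For squared loss and constant noise variance, these are the errors in (1) minus that variance.

**Definition 2** (Critical exponent). *A power $s>0$ is admissible for a dependence measure $\Delta$ if some constant $C$ satisfies*

$$e_{CF}\le C\,e_F+C\,\|g\|_a^2\,\Delta(P)^s$$

*for all designs $P$ and all $g\in\mathcal H_a$. The critical exponent is the supremum of the admissible powers.*

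Some factor in front of $e_F$ is unavoidable when $s>1$, because mixing $P$ with $Q$ scales $e_{CF}-e_F$ and any IPM by the same amount. Set

$$u=\operatorname{arsinh}\frac a2,\qquad v=\operatorname{arsinh}\frac b{\sqrt2},\qquad 
\theta_{\rm tail}=\frac{u\coth u}{v\coth v},\qquad \theta_{\rm osc}=\frac{u\tanh u}{v\tanh v},$$

and

$$\theta=\begin{cases}\min(\theta_{\rm tail},\theta_{\rm osc})&\text{in the dosage setting},\\ \theta_{\rm tail}&\text{in the finite setting}.\end{cases}$$

**Theorem 1** (Generalization bound). *Every $s\in(0,\theta)$ is admissible for $\mathrm{IPM}_b$. In the dosage setting there are moreover $c,C>0$, depending only on $a,b,d,s$, such that*

$$e_{CF}\le\big(1+C\,\mathrm{IPM}_b(P)^c\big)\,e_F+C\,\|g\|_a^2\,\mathrm{IPM}_b(P)^s.\tag{2}$$

**Theorem 2** (Lower bound). *For every $s>\theta$ there is $c>0$ with the following property. For all small $\delta>0$, some design with overlap and some $g$ with $\|g\|_a\le1$ satisfy*

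$$\mathrm{IPM}_b(P)\le\delta,\qquad e_{CF}\ge\delta^s,\qquad e_F\le\delta^c\,e_{CF}.\tag{3}$$

*Hence the critical exponent of $\mathrm{IPM}_b$ is $\theta$.*

The exponent does not depend on $d$. It equals one exactly when $a=\sqrt2\,b$. For smoother residuals, (2) improves the power in (1), with a coefficient on $e_F$ that tends to one. For rougher residuals $B_\phi$ can be infinite, yet a power law survives.

The next result covers the Wasserstein distance $W_1(P,Q)$ and limits what a different IPM could achieve.

**Theorem 3** (Wasserstein exponent and a common ceiling). *In the dosage setting, suppose $\Delta(P)\le C\int(1+|z|)\,d|P-Q|$ for all designs. Then the conclusion (3) holds with $\Delta$ in place of $\mathrm{IPM}_b$, for every $s>u\coth u$. The critical exponent of $W_1$ is exactly $u\coth u$.*

The hypothesis covers total variation and the kernel IPM of every bounded kernel. Since $u\coth u>1$, the Wasserstein form of (1) can be improved for every $a$.

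The marginals are essential to any gain over the first power.

**Corollary 1** (Arbitrary marginals). *If designs on $\mathbb R^d\times\mathbb R$ may have arbitrary marginals, the critical exponent of $\mathrm{IPM}_b$ is $\min(1,a^2/2b^2)$.*

### 3.2 Consequences for algorithms

An objective that uses HSIC without a square root corresponds to $s=2$.

**Corollary 2** (Validity of the HSIC objective). *Consider the dosage setting. If $u\coth u>2v\coth v$, then for every $\eta>0$ there is $C_\eta$ with*

$$e_{CF}\le(1+\eta)\,e_F+C_\eta\|g\|_a^2\,\mathrm{HSIC}(P).$$

*If $u\coth u<2v\coth v$, no such inequality holds, however large $\eta$ and $C_\eta$ are. If $u\coth u<2$, which includes all $a\le6.6$, it fails for HSIC with every bounded kernel.*

The objective is therefore a uniform bound only for residuals whose length scale is several standard deviations of the data.

The exponent also governs learners that ignore this objective. Suppose we observe $n$ independent pairs $(Z_i,Y_i)$ with $Z_i\sim P$ and $Y_i=m(Z_i)+N(0,1)$. Let $\Delta$ be $\mathrm{IPM}_b$, or $W_1$ in the dosage setting, and let $\theta_\Delta$ be its critical exponent. For $\kappa>0$ define

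$$R_n(\kappa)=\inf_{\hat m}\ \sup_{\|m\|_a\le1,\ \Delta(P)\le n^{-\kappa}}\mathbb E\int(\hat m-m)^2dQ.$$

**Theorem 4** (When observational data match a randomized trial). *If $\kappa\ge1/\theta_\Delta$, then $R_n(\kappa)=n^{-1+o(1)}$, as it is when $P=Q$. If $\kappa<1/\theta_\Delta$, then $R_n(\kappa)\ge n^{-1+c}$ for some $c>0$ and all large $n$. This lower bound holds even when the design is known and has overlap.*

### 3.3 Contrast with finitely many treatments

We have $\theta_{\rm osc}/\theta_{\rm tail}=\tanh^2u/\tanh^2v$. Dosage thus has a strictly smaller exponent exactly when $a<\sqrt2\,b$. For $a=b=1$, the worst-case rate matches a randomized trial once HSIC is about $n^{-2.12}$ for a binary treatment. A continuous dose needs about $n^{-3.53}$.

The reason is that the covariate density in treatment group $t$ is at most $1/p_t$ times the population density. A group of fixed size cannot concentrate on the zeros of an oscillating residual. A range of doses can have arbitrarily small probability, so the patients who receive it can.

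## 4 Examples

Theorem 2 rests on two designs, constructed in Appendix B.

- *A missing tail.* An interval of extreme covariate values is almost absent at some doses. A small correction elsewhere hides the gap from HSIC. This gives $\theta_{\rm tail}$.
- *A comb.* At a rare range of doses, one covariate concentrates near a fine grid, and the residual nearly vanishes on that grid. This gives $\theta_{\rm osc}$.

The table evaluates the critical exponents at $b=1$.

| Residual bandwidth $a$ | 0.5 | 1 | $\sqrt2$ | 4 | 10 |
|---|---|---|---|---|---|
| Power of $\mathrm{IPM}_b$ given by (1) | none | none | 1 | 1 | 1 |
| $\mathrm{IPM}_b$, dosage | 0.16 | 0.57 | 1 | 1.42 | 2.07 |
| $\mathrm{IPM}_b$, finitely many treatments | 0.89 | 0.94 | 1 | 1.42 | 2.07 |
| $W_1$, dosage | 1.02 | 1.08 | 1.14 | 1.61 | 2.36 |

## 5 Conclusion

In the Gaussian model, the dependence term of [2] can be raised to any power below an explicit exponent and to none above it. That exponent also determines how much confounding a learner can tolerate without losing a power of $n$. The results concern population dependence, and their constants depend on the dimension. We have not decided whether the critical power itself is admissible in general, nor found the exact rate $R_n(\kappa)$ for $\kappa<1/\theta_\Delta$.

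# Appendix

- Appendix A develops the Hermite estimates and proves Theorem 1.
- Appendix B constructs the examples and proves Theorems 2 and 3 and the corollaries.
- Appendix C describes an estimator and proves Theorem 4.

Throughout, $L$ is large. Positive constants $c,C$ may depend on the fixed parameters, but never on $L$, $P$ or $g$. We write $\varepsilon_L$ for any quantity of the form $Ce^{-cL}$.

The standard Gaussian measure on $\mathbb R^D$ is $\gamma$, with density $q$. The norm $\|\cdot\|$ and the inner product are those of Lebesgue $L^2$, and $\|F\|_*=\|F\|+\sup|F|$.

## A Proofs of the upper bounds

### A.1 Hermite estimates

For $w>0$ define the harmonic oscillator

$$A_w=U_w+\Lambda_w,\qquad U_w(z)=\tfrac12(w\coth w)|z|^2,\qquad \Lambda_w=-2(w\tanh w)\nabla^2.$$

The two exponents arise from the identities

$$U_u=\theta_{\rm tail}U_v,\qquad \Lambda_u=\theta_{\rm osc}\Lambda_v.$$

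The orthonormal eigenfunctions $\psi^w_\alpha$ of $A_w$, for $\alpha\in\mathbb N_0^D$, are the Hermite functions dilated by $\sqrt{2\tanh w}$. Their eigenvalues are $E_\alpha=w(2|\alpha|+D)$. Let $V_w(E)$ be the span of those with $E_\alpha\le E$, and let $\Pi^w_E$ project onto it. We use three standard facts.

*Mehler's formula.* If $\ell=2\sinh w$, then $\sqrt{q(z)}\,k_\ell(z,z')\sqrt{q(z')}$ is the integral kernel of $\ell^De^{-A_w}$. Consequently

$$\|g\|_\ell^2=\ell^{-D}\sum_\alpha e^{E_\alpha}\langle g\sqrt q,\psi^w_\alpha\rangle^2.\tag{4}$$

The value $w=u$ corresponds to $\ell=a$, and $w=v$ to $\ell=\sqrt2\,b$.

*Uniform bound.* Hermite functions are uniformly bounded, and $\sum_\alpha E_\alpha^{-2D}<\infty$. By Cauchy–Schwarz, every continuous $F$ in the domain of $A_w^D$ satisfies

$$\|F\|_*\le C\|A_w^DF\|.\tag{5}$$

*Coherent states.* Let $\Psi(y)=\psi_0^w(y-z)e^{i\xi\cdot y}$, and call $\mathcal E=U_w(z)+2(w\tanh w)|\xi|^2$ its energy. Under the weights $|\langle\Psi,\psi^w_\alpha\rangle|^2$, the degree $|\alpha|$ is Poisson with mean $\mathcal E/2w$. For fixed $r<r'$, the Poisson tail bound and (5) give

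$$\|(1-\Pi^w_{r'L})\Psi\|_*\le\varepsilon_L\quad\text{uniformly over }\mathcal E\le rL.\tag{6}$$

**Lemma 1** (Localization). *Let $A=\beta_1|z|^2-\beta_2\nabla^2$, where $\beta_1,\beta_2\ge0$ are at most $\lambda$ times the corresponding coefficients of $A_w$. For $F\in V_w(rL)$ and every integer $j\ge0$,*

$$A^jF\in V_w(rL+4wj),\qquad \|A^jF\|\le\big(\lambda(rL+4wj)\big)^j\|F\|.\tag{7}$$

*For fixed $r'>\lambda r$ and $i\in\{0,D\}$, the spectral projection of $A$ satisfies $\|A^i\mathbf 1\{A>r'L\}F\|\le\varepsilon_L\|F\|$.*

*Proof.* The operator $A$ raises the Hermite degree by at most two. On $V_w(E)$ it therefore agrees with its compression to $V_w(E+4w)$. Since $0\le A\le\lambda A_w$ as quadratic forms, this compression has norm at most $\lambda(E+4w)$. Iterating gives (7).

Now take $j=\lfloor\eta L\rfloor$, where $\eta>0$ satisfies $\lambda(r+4w\eta)<r'$. Then

$$\|A^i\mathbf 1\{A>r'L\}F\|\le(r'L)^{i-j}\|A^jF\|\le(r'L)^i\Big(\frac{\lambda(r+4w\eta)}{r'}\Big)^j\|F\|.\qquad\square$$

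**Lemma 2** (Low energies are balanced). *Let $P$ be a probability measure on $\mathbb R^D$ with $\mathrm{MMD}(P-\gamma)\le Ce^{-L}$, and put $d\mu=dP/q$. For fixed $\rho<1$ and real $F\in V_v(\rho L)$,*

$$\Big|\int F^2d\mu-\|F\|^2\Big|\le\varepsilon_L\|F\|^2.$$

*Proof.* Let $\ell=\sqrt2\,b$ and $f=F/\sqrt q$. In $\mathcal H_\ell\otimes\mathcal H_\ell$,

$$\int f^2d(P-\gamma)=\Big\langle f\otimes f,\ \int k_\ell(z,\cdot)\otimes k_\ell(z,\cdot)\,d(P-\gamma)(z)\Big\rangle.$$

Since $k_\ell^2=k_b$, the second argument has norm $\mathrm{MMD}(P-\gamma)$. By (4), the first has norm $\|f\|_\ell^2\le Ce^{\rho L}\|F\|^2$. $\square$

### A.2 Proof of Theorem 1 for dosage

Take $D=d+1$, $\|g\|_a\le1$ and $\mathrm{IPM}_b(P)=e^{-L}$. If the IPM vanishes, then $P=Q$. If $L$ is bounded, the claim follows from $e_{CF}\le\sup g^2\le1$. So let $L$ be large, and fix

$$s<r<\theta,\qquad r/\theta<\rho_1<\rho_2<\rho_3<1.\tag{8}$$

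Put $F=g\sqrt q$ and $d\mu=dP/q$, so that $e_{CF}=\|F\|^2$ and $e_F=\int F^2d\mu$.

*Step 1: approximate the residual.* Let $F_0=\Pi^u_{rL}F$ and $F_1=\Pi^v_{\rho_1L}F_0$. By (4) and (5), $\|F-F_0\|_*\le CL^De^{-rL/2}$. Lemma 1 with $w=u$, $A=A_v$ and $\lambda=1/\theta$, followed by (5), gives $\|F_0-F_1\|_*\le\varepsilon_L\|F\|$. Hence

$$\|F-F_1\|_*\le\varepsilon_L\|F\|+CL^De^{-rL/2}.\tag{9}$$

*Step 2: restrict to a ball.* Let $\Omega=\{U_v\le\rho_2L\}$. Take $j=\lfloor\eta L\rfloor$, where $\eta>0$ satisfies $\rho_1+4v\eta<\rho_2$. Then $U_v^jF_1\in V_v(\rho_2L)$, so Lemma 2 and (7) give

$$\int_{\Omega^c}F_1^2d\mu\le(\rho_2L)^{-2j}\int(U_v^jF_1)^2d\mu\le2\Big(\frac{\rho_1+4v\eta}{\rho_2}\Big)^{2j}\|F_1\|^2.$$

Applying Lemma 2 to $F_1$ itself, we obtain $\int_\Omega F_1^2d\mu\ge(1-\varepsilon_L)\|F_1\|^2$.

*Step 3: bound the mass of the ball.* For $z\in\Omega$ let $\Psi=\psi_0^v(\cdot-z)$. By (6), $(\Pi^v_{\rho_3L}\Psi)(z)\ge\psi_0^v(0)/2$. Cauchy–Schwarz then gives

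$$\sum_{E_\alpha\le\rho_3L}\psi^v_\alpha(z)^2\ge c\quad\text{for all }z\in\Omega.$$

The sum has $O(L^D)$ terms, and each has $\mu$-integral at most 2 by Lemma 2. Thus $\mu(\Omega)\le CL^D$.

*Step 4: combine.* The three steps yield

$$\sqrt{e_F}\ge\Big(\int_\Omega F_1^2d\mu\Big)^{1/2}-\mu(\Omega)^{1/2}\sup|F-F_1|\ge(1-\varepsilon_L)\sqrt{e_{CF}}-CL^{2D}e^{-rL/2}.$$

Rearrange and square, using $(x+y)^2\le(1+\tau)x^2+(1+1/\tau)y^2$ with $\tau=e^{-(r-s)L/2}$. This gives $e_{CF}\le(1+\varepsilon_L)e_F+Ce^{-sL}$, which is (2). $\square$

### A.3 Proof of Theorem 1 for finitely many treatments

We use the Logvinenko–Sereda theorem in the following form [8, Theorem 3]. Suppose that $S\subset\mathbb R^d$ fills at least a fraction $c_0$ of every axis-parallel cube of side $\tau$. If the Fourier transform of $F\in L^2$ is supported in $\{|\xi|\le C_0/\tau\}$, then $\|F\|\le C(d,c_0,C_0)\|F\mathbf 1_S\|$.

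As before, let $\mathrm{IPM}_b(P)=e^{-L}$ with $L$ large, and fix (8), now with $\theta=\theta_{\rm tail}$ and $D=d$. It suffices to treat each group $t$ and sum with weights $p_t$. Let $P_t$ be the law of $\phi(X)$ given $T=t$. Since

$$\mathrm{HSIC}(P)=\sum_tp_t^2\,\mathrm{MMD}(P_t-\gamma)^2,$$

Lemma 2 applies to $P_t$. Moreover $dP_t=\omega\,d\gamma$ with $0\le\omega\le1/p_t$, so $d\mu=\omega\,dz$.

*Step 1: the group occupies every small cube.* Fix a smooth $\chi$ supported in $[-\frac12,\frac12]^d$ with $\|\chi\|=1$. Put $\tau=M/\sqrt L$ and $\chi_z=\tau^{-d/2}\chi((\cdot-z)/\tau)$. If $U_v(z)\le\rho_2L$, then $|z|\le C\sqrt L$, and

$$\|(A_v-U_v(z))\chi_z\|\le C(\sqrt L\,\tau+\tau^2+\tau^{-2})$$

with $C$ independent of $M$. On the range of $1-\Pi^v_{\rho_3L}$, the operator $A_v-U_v(z)$ is at least $(\rho_3-\rho_2)L$. Therefore

$$\|(1-\Pi^v_{\rho_3L})\chi_z\|\le C/M^2+o(1).$$

Apply Lemma 2 to $\Pi^v_{\rho_3L}\chi_z$, and use $\omega\le1/p_t$ on the remainder. For a large fixed $M$ and all large $L$, this gives $\int\omega\chi_z^2\ge3/4$. The set $\{\omega<1/2\}$ contributes at most $1/2$. Hence $\{\omega\ge1/2\}$ fills at least a fraction $p_t/(4\sup\chi^2)$ of the cube of side $\tau$ centred at $z$.

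If instead $U_v(z)>\rho_2L$, that cube lies in $\{U_v>\rho_1L\}$. So

$$S=\{\omega\ge1/2\}\cup\{U_v>\rho_1L\}$$

fills a fixed fraction of every cube of side $\tau$.

*Step 2: apply this to the residual.* Let $F=g(\cdot,t)\sqrt q$ and $F_0=\Pi^u_{rL}F$. Lemma 1 with $A=\Lambda_u$ shows that $F_0$ is within $\varepsilon_L\|F_0\|$ of a function with frequencies at most $C\sqrt L=CM/\tau$. Lemma 1 with $A=U_v$ and $\lambda=1/\theta_{\rm tail}$ gives $\|F_0\mathbf 1\{U_v>\rho_1L\}\|\le\varepsilon_L\|F_0\|$. The Logvinenko–Sereda theorem now yields

$$\|F_0\|\le C\|F_0\mathbf 1\{\omega\ge1/2\}\|+\varepsilon_L\|F_0\|.$$

Absorb the last term. Since $\|F-F_0\|^2\le Ce^{-rL}\|g(\cdot,t)\|_a^2$ by (4), we conclude that

$$\|F\|^2\le C\int\omega F^2+Ce^{-rL}\|g(\cdot,t)\|_a^2.\qquad\square$$

## B Data generating functions for the lower bounds

### B.1 One-dimensional constructions

Here $D=1$. For a function $G$, write $\tilde G(y)=G(y/\sqrt2)$.

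**Lemma 3** (Hiding a perturbation). *Fix $\rho>1$ and $0<2\eta<\rho-1$. Suppose that $G_0\ge-1$, $\|G_0\|_*\le Ce^{2\eta L}$ and $\|\Pi^v_{2\rho L}\tilde G_0\|\le\varepsilon_L$. For large $L$ there is a function $\omega$ with*

$$0<\omega\le1+G_0+\varepsilon_L,\qquad\int\omega\,d\gamma=1,\qquad\mathrm{MMD}(\omega\gamma-\gamma)\le e^{-L}.$$

*Proof.* Define $G_1$ by $\tilde G_1=\Pi^v_{2\rho L}\tilde G_0$, and put $G=G_0-G_1$. By (5), $\sup|G_1|\le\varepsilon_L$. The substitution $x=y/\sqrt2$ turns $k_b$ into $k_{\sqrt2b}$ and $q$ into a multiple of $\sqrt q$. Mehler's formula therefore gives

$$\mathrm{MMD}(G\gamma)^2=C\langle\tilde G,e^{-A_v}\tilde G\rangle\le Ce^{-2\rho L}\|G_0\|^2.$$

Next we bound $\bar G=\int G\,d\gamma$. The function $f=(b\sqrt{2\pi})^{-1}\int_{-L}^Lk_b(\cdot,y)\,dy$ satisfies $\|f\|_b\le CL$ and $\int|1-f|\,d\gamma\le2e^{-cL^2}$. Hence

$$|\bar G|\le CL\,\mathrm{MMD}(G\gamma)+2e^{-cL^2}\sup|G|.$$

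Since $\rho-2\eta>1$, both $\mathrm{MMD}(G\gamma)$ and $|\bar G|$ are $o(e^{-L})$.

Put $\tau=\sup|G_1|+e^{-L}$ and

$$\omega=1+\frac{G-\bar G}{1+2\tau}=\frac{1+G_0+(2\tau-G_1-\bar G)}{1+2\tau}.$$

The first expression gives the integral and the MMD bound. In the second, the bracket lies in $[\tau,3\tau]$, which gives the pointwise bounds. $\square$

**Lemma 4** (The missing tail and the comb). *Let $\vartheta\in\{\theta_{\rm tail},\theta_{\rm osc}\}$ and $r>\vartheta$. For each small $\eta>0$ and all large $L$, there are a positive $\gamma$-density $\omega$ and a function $g_1$ with $\|g_1\|_a\le1$ such that $\mathrm{MMD}(\omega\gamma-\gamma)\le e^{-L}$ and*

$$\int g_1^2\,d\gamma\ge ce^{-rL},\qquad\int g_1^2\,\omega\,d\gamma\le\varepsilon_L\int g_1^2\,d\gamma.\tag{10}$$

*The construction for $\theta_{\rm tail}$ has $\omega<2$. The one for $\theta_{\rm osc}$ has $\omega\le3e^{\eta L}$.*

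*Proof.* Fix $1<\rho<\rho_1<\rho_2<\rho_3$ with $\vartheta\rho_2<r$. In each case we construct $G_0$ as in Lemma 3, together with a wave packet $\Psi$ satisfying

$$\int(1+G_0)\Psi^2\le\varepsilon_L.\tag{11}$$

*The missing tail.* Define $x_j>0$ by $U_v(x_j)=\rho_jL$, and set

$$G_0=-\mathbf 1_{[x_1,x_3]},\qquad\Psi=\psi_0^u(\cdot-x_2).$$

The function $\tilde G_0$ has norm $O(L^{1/4})$ and is supported in $\{U_v\ge2\rho_1L\}$. By Lemma 1 with $A=U_v$, its inner product with any unit vector of $V_v(2\rho L)$ is at most $\varepsilon_L$. So Lemma 3 applies. Both endpoints of the interval are at distance at least $c\sqrt L$ from $x_2$, which gives (11). Finally, $\Psi$ is a coherent state of $A_u$ with energy $\theta_{\rm tail}\rho_2L$.

*The comb.* Define $\xi_j>0$ by $2(v\tanh v)\xi_j^2=\rho_jL$. With $M=\lceil e^{\eta L}\rceil$, consider the Fejér kernel and an envelope,

$$J(y)=\sum_{|j|<M}\Big(1-\frac{|j|}M\Big)e^{ijy}=\frac{\sin^2(My/2)}{M\sin^2(y/2)},\qquad\zeta=\mathbf 1_{[-\sqrt L,\sqrt L]}*q.$$

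Set

$$G_0(x)=\zeta(x)\big(J(2\xi_2x)-1\big),\qquad\Psi(x)=\psi_0^u(x)\sin(\xi_2x).$$

Then $0\le1+G_0\le M$ and $\|G_0\|_*\le CML^{1/4}$.

The Fourier transform of $\zeta$ is bounded by $2\sqrt L\,e^{-\xi^2/2}$. So for $|\xi|\le2\xi_1$,

$$|\hat G_0(\xi)|\le2\sqrt L\sum_{j\ne0}e^{-2j^2(\xi_2-\xi_1)^2}\le\varepsilon_L.$$

After dilation, the remaining frequencies exceed $\sqrt2\,\xi_1$, so they lie in the spectral region $\{\Lambda_v>2\rho_1L\}$. Lemma 1 with $A=\Lambda_v$ gives

$$\|\Pi^v_{2\rho L}\tilde G_0\|\le\varepsilon_L+Ce^{-c_1L}\|G_0\|,$$

where $c_1$ does not depend on $\eta$. Thus Lemma 3 applies when $\eta$ is small.

Since $J(2\xi_2x)\sin^2(\xi_2x)\le1/M$, we have

$$\int(1+G_0)\Psi^2\le\int(1-\zeta)(\psi_0^u)^2+\frac1M\le\varepsilon_L,$$

which is (11). Here $\Psi$ is a linear combination of two coherent states of $A_u$ with energy $\theta_{\rm osc}\rho_2L$, and $\|\Psi\|^2\to1/2$.

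*The residual.* In both cases take $\omega$ from Lemma 3, which gives the stated upper bounds on $\omega$. Put

$$F=\Pi^u_{rL}\Psi,\qquad g_1=\sqrt a\,e^{-rL/2}F/\sqrt q.$$

By (4), $\|g_1\|_a\le1$. By (6), $\|F-\Psi\|\le Ce^{-c_2L}$ with $c_2$ independent of $\eta$. This gives the first part of (10). The second follows, for $\eta<c_2$, from (11) and

$$\int\omega F^2\le2\int\omega\Psi^2+2(\sup\omega)\|F-\Psi\|^2\le\varepsilon_L.\qquad\square$$

### B.2 Proof of Theorem 2

Put $\delta=e^{-L}$, fix $\theta<r<s$, and apply Lemma 4 with $\vartheta=\theta$. In the finite setting, use the missing tail. Write $z=(x,y,t)$, where $x$ is the first coordinate of the representation and $y$ collects the other $d-1$.

Let $S$ be a set of treatments with probability $p\le1/2$ such that $p\,\omega<1$. Let $g_2$ be a function of the treatment with unit RKHS norm. Define

$$\frac{dP}{dQ}=1+(\omega(x)-1)B(t),\qquad B=\frac{\mathbf 1_S-p}{1-p},\qquad g(z)=g_1(x)\,k_a(y,0)\,g_2(t).\tag{12}$$

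The density equals $\omega(x)$ on $S$, and $(1-p\,\omega(x))/(1-p)\in(0,2]$ off $S$. Both $\omega-1$ and $B$ have mean zero. So $P$ has exactly the required marginals, and it has overlap.

RKHS norms and MMDs multiply over tensor products, and an MMD is at most the total variation norm. As $\mathbb E|B(T)|=2p\le1$, we get $\|g\|_a\le1$ and $\mathrm{IPM}_b(P)\le e^{-L}$. By (10),

$$e_{CF}\ge ce^{-rL}\,\mathbb E\,g_2(T)^2,\qquad\frac{e_F}{e_{CF}}\le\varepsilon_L+2\,\frac{\mathbb E[g_2(T)^2;\,T\notin S]}{\mathbb E\,g_2(T)^2}.\tag{13}$$

In the finite setting, let $S$ consist of a least likely treatment, and let $g_2=\mathbf 1_S$. Then $p\,\omega<1$ because $\omega<2$, and (13) gives (3).

In the dosage setting, take $p=e^{-\eta L}/6$ and $S=[t_0,\infty)$. For large $L$ we have $t_0\le2\sqrt{\eta L}$. Let $g_2=k_a(\cdot,t_1)$ with $t_1=\frac32(2+a^2)\sqrt{\eta L}$. Completing the square shows that $g_2^2q$ is a Gaussian density with mean $3\sqrt{\eta L}$ and variance below one, multiplied by

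$$\mathbb E\,g_2(T)^2=\frac a{\sqrt{2+a^2}}\exp\Big(-\frac94(2+a^2)\eta L\Big).$$

The last ratio in (13) is therefore at most $e^{-\eta L/2}$. Choosing $\eta$ small enough that $r+\frac94(2+a^2)\eta<s$ gives (3).

These examples are realized by taking $\phi$ to be the identity, $h=0$ and $m=-g$.

Finally, suppose some $s'>\theta$ were admissible. Applying (3) with $s\in(\theta,s')$ would give $(1-C\delta^c)\delta^s\le C\delta^{s'}$ for all small $\delta$, which is false. $\square$

### B.3 Proof of Theorem 3

Fix $1<\rho_1<\rho_2<\rho_3$ and $r$ with $\rho_2\,u\coth u<r<s$. Put $x_j=\sqrt{2\rho_jL}$, $I=[x_1,x_3]$ and

$$\omega=1+(1-e^{-L})(\mathbf 1_{-I}-\mathbf 1_I).$$

This is a $\gamma$-density with values in $(0,2)$. The coherent state $\Psi=\psi_0^u(\cdot-x_2)$ has energy $\rho_2(u\coth u)L$ and satisfies $\int\omega\Psi^2\le\varepsilon_L$. The last step of Lemma 4 therefore produces $g_1$ satisfying (10).

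The dosage construction (12) now gives $e_{CF}\ge e^{-sL}$ and $e_F\le\varepsilon_Le_{CF}$. Since $|B|\le1$,

$$\Delta(P)\le C\int_{|x|\ge x_1}(1+|x|)\,d\gamma(x)\le Ce^{-\rho_1L}\le e^{-L}.$$

This proves the lower bound. It applies to $W_1$ by Kantorovich duality.

For the upper bound, $\|k_b(z,\cdot)-k_b(z',\cdot)\|_b\le|z-z'|/b$, so $\mathrm{IPM}_b(P)\le W_1(P,Q)/b$. Every power admissible for some $\mathrm{IPM}_b$ is thus admissible for $W_1$. As $b\to0$, we have $\theta_{\rm tail}\to u\coth u$ and $\theta_{\rm osc}\to\infty$. Theorem 1 completes the proof. $\square$

### B.4 Proofs of the corollaries

*Corollary 1.* Gaussian marginals with standard deviation $\sigma$ are equivalent to Assumption 1 with bandwidths $a/\sigma$ and $b/\sigma$. As $\sigma\to\infty$, the exponent in Theorem 2 tends to $\min(1,a^2/2b^2)$. No larger power can be admissible.

Conversely, let $\|g\|_a\le1$ and $\ell=a/\sqrt2$. Since $k_a^2=k_\ell$, we have $\|g^2\|_\ell\le1$. Recall that $\|f\|_\ell^2$ is a constant multiple of $\int|\hat f|^2e^{\ell^2|\xi|^2/2}d\xi$. If $b\le\ell$, then $\|g^2\|_b\le C$, and the first power is admissible.

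If $b>\ell$, split $g^2$ at frequency $\Xi$. The low part has $\mathcal H_b$-norm at most $Ce^{(b^2-\ell^2)\Xi^2/4}$. By Cauchy–Schwarz, the high part is uniformly at most $C(1+\Xi)^{d+1}e^{-\ell^2\Xi^2/4}$. For $0<\mathrm{IPM}_b(P)<1$, choose $\Xi$ so that $\mathrm{IPM}_b(P)=e^{-b^2\Xi^2/4}$. Then $|e_{CF}-e_F|\le C\,\mathrm{IPM}_b(P)^s$ for every $s<\ell^2/b^2$. Other values of the IPM are trivial. $\square$

*Corollary 2.* If $\theta_{\rm tail}>2$, then $u>v$, so $\theta=\theta_{\rm tail}>2$. Use (2) with $s=2$ when $C\,\mathrm{IPM}_b(P)^c\le\eta$, and $e_{CF}\le\|g\|_a^2$ otherwise. The two negative statements follow from Theorems 2 and 3 respectively. The equation $u\coth u=2$ has the root $u\approx1.915$, which corresponds to $a\approx6.64$. $\square$

## C Algorithmic details and proof of Theorem 4

*Upper bound.* We use two published results.

- On a unit cube in $\mathbb R^D$, the unit ball of $\mathcal H_a$ has uniform metric entropy $O(\log^{D+1}(1/\varepsilon))$ [17, Lemma 4.5].
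- Suppose that $m$ and all members of a finite class $\mathcal N$ are bounded by one. Under standard Gaussian noise and any design, least squares over $\mathcal N$ satisfies [14, Lemma 4]

$$\mathbb E\,e_F\le C\Big(\min_{f\in\mathcal N}\int(f-m)^2dP+\frac{1+\log|\mathcal N|}n\Big).$$

Let $\mathcal N$ be a subset of the unit ball that is a uniform $1/n$-net of it on $[-\log n,\log n]^D$. In the finite setting, require this for every treatment. Covering the cube by unit cubes shows that we may take $\log|\mathcal N|\le C(\log n)^{2D+1}$.

Because the marginals are Gaussian, every design gives the complement of the cube probability $O(1/n)$. Least squares over $\mathcal N$ thus has $\mathbb E\,e_F\le C(\log n)^{2D+1}/n$, and its residual has norm at most 2. For every $s<\theta_\Delta$, Theorem 1 or 3 gives

$$R_n(\kappa)\le C\,\frac{(\log n)^{2D+1}}n+Cn^{-\kappa s}.$$

Hence $R_n(\kappa)\le n^{-1+o(1)}$ when $\kappa\theta_\Delta\ge1$.

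*Lower bound.* Fix a design and a function $g$ with $\|g\|_a\le1$ and $e_F\le1/n$. The laws of the sample under $m=0$ and $m=g$ have Kullback–Leibler divergence $ne_F/2\le1/2$, so their total variation distance is at most $1/2$. By Le Cam's two-point argument, every estimator has risk at least $e_{CF}/16$ under one of them. Taking $P=Q$ and $e_F=1/n$ gives $R_n(\kappa)\ge1/(16n)$ for all $\kappa$ and large $n$.

Now let $\kappa<1/\theta_\Delta$, and choose $s\in(\theta_\Delta,1/\kappa)$. Theorem 2 or 3 with $\delta=n^{-\kappa}$ supplies a design with overlap and a function $g$ such that

$$e_{CF}\ge n^{-\kappa s},\qquad e_F\le n^{-\kappa c}e_{CF}.$$

Put $c'=\min(\kappa c,\,1-\kappa s)>0$, and scale $g$ down until $e_{CF}=n^{-1+c'}$. Then $e_F\le1/n$, so $R_n(\kappa)\ge n^{-1+c'}/16$. Both hypotheses use the same design, so the bound also holds when the design is known. $\square$
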